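\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TD}{\mathrm{D}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{No analytic finite-evaluation integrator for source-free dynamics is both isotropic and volume-preserving in dimension three or higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Numerical integrators and generating-function networks turn a field into a map by a fixed formula. We consider explicit or implicit formulas that evaluate the field and finitely many of its derivatives at finitely many points, and that are analytic near the zero field. In each fixed dimension $D\geq3$, we prove that such a formula has zero linearization if it preserves volume and commutes with rigid motions. Hence no consistent integrator of this kind exists for source-free systems, even when a vector potential is supplied. For these formulas, this answers negatively the question of whether an affine-equivariant method can preserve volume. The proof rests on a structure theorem: in $\R^3$, every nontrivial smooth parametrization of volume-preserving maps by the derivatives of free functions at one point is subject, on an open set, to a fixed constraint on directions. In particular, volume-preserving maps of $\R^3$ have no isotropic generating function of this type.
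\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A model of a dynamical system is often more reliable when it has the geometric structure of the true flow. For Hamiltonian systems, one can compose elementary symplectic maps \cite{jin}, learn a generating function \cite{chentao}, or apply a symplectic integrator to a learned Hamiltonian. The last two routes need not favor any symplectic coordinate axes. The midpoint rule, which corresponds to Poincar\'e's generating function, commutes with affine changes of variables \cite{hlw}. It therefore passes every affine symmetry of the field on to the map.

For source-free systems, Zhu, Zhu, Zhang, Tang and Liu \cite{vpnets} followed the first route. Their VPNets, like NICE \cite{nice}, are compositions of shears along coordinate directions. They close by suggesting generating functions and continuous models as alternatives. The classical constructions of these two kinds also single out coordinates. This is true of the splitting of Feng and Shang \cite{fengshang}, of the generating functions of Shang \cite{shang} and Quispel \cite{quispel}, and of the generating forms in \cite{lomeli,vxz}. It is natural to ask whether this is unavoidable, or whether the midpoint rule has a volume-preserving counterpart.

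In geometric integration this is a long-standing question. Feng and Shang \cite{fengshang} excluded Runge--Kutta methods for $D\geq3$. Chartier and Murua \cite{cm} and Iserles, Quispel and Tse \cite{iqt} excluded B-series methods other than the exact flow. Munthe-Kaas and Verdier \cite{mkv} showed that local affine-equivariant methods expand in the larger class of aromatic B-series. Formal volume-preserving series of this class exist and have been classified \cite{lmmv,dl}, but no defining equation for such a method was found \cite{bog}. Laurent, McLachlan, Munthe-Kaas and Verdier \cite{lmmv} excluded aromatic Runge--Kutta methods and proposed aromatic exponential Rosenbrock methods as the next candidates. The search continues in \cite{laurent,zl}. The obstructions in \cite{cm,iqt,lmmv} use the independence of elementary differentials, and so concern one formula applied in all dimensions. They do not exclude a formula designed for $\R^3$, or one that uses the Euclidean metric or a vector potential.

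We recall the basic notions. A vector field $f$ on $\R^D$ is source-free if $\dive f=0$. Equivalently, $f_i=\sum_j\partial_jA_{ij}$ for a skew-symmetric matrix field $A$, which we call a potential. The flow of $f$ has Jacobian determinant one, and we call any map with this property volume-preserving. A construction is \emph{isotropic} if it commutes with all rigid motions $x\mapsto Rx+b$, $R\in SO(D)$. This is much weaker than affine equivariance.

The contributions of this paper are the following.
\begin{itemize}
\item In each dimension $D\geq3$, no consistent integrator given by analytic formulas in finitely many evaluations of $f$, or of a potential, and of their derivatives is both isotropic and volume-preserving. The number of stages and the order of the derivatives are arbitrary and may depend on $D$.
\item In $\R^3$, every smooth isotropic generating formula for volume-preserving maps, in terms of the derivatives of free functions at one point, produces only the identity.
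\item Both facts follow from a structure theorem for such generating formulas that assumes no symmetry.
\end{itemize}

Several ideas in the proof have precedents. Excluding a formula through its highest derivatives goes back to Hilbert \cite{hilbert}. Tupper \cite{tupper} proved a non-existence theorem for energy- and volume-preserving integrators in a similarly broad computational class. Lemma~\ref{lem:symbol} compares principal minors in the spirit of \cite{loewy}, and Lemma~\ref{lem:stages} adapts the usual argument for irreducible Runge--Kutta methods \cite{hlw}. We also use Krupka's theory of contact forms \cite{krupka}.

Section~\ref{sec:schemes} defines the two classes of formulas. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:examples} tests the hypotheses on examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Evaluation schemes and generating functions}\label{sec:schemes}
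The input is a smooth field $u:\R^D\to\R^m$, where $\R^m$ carries a continuous linear representation $\varrho$ of $SO(D)$. Thus $u$ can be any finite collection of scalar, vector and tensor fields. A rigid motion $\gamma(x)=Rx+b$ acts by $(\gamma u)(x)=\varrho(R)u(\gamma^{-1}x)$. We write $u^{(r)}(y)\in E_r$ for the list of derivatives of order at most $r$ at $y$, and $J^r=\R^D\times E_r$ for the space of $r$-jets. Rigid motions act linearly on $E_r$ by $\gamma\, u^{(r)}(y)=(\gamma u)^{(r)}(\gamma y)$, and hence on $J^r$.

\subsection{Evaluation schemes}
\begin{definition}\label{def:scheme}
A \emph{scheme} with $s$ stages and derivative order $r$ consists of real-analytic maps $G_0,\dots,G_s$ from a neighborhood of $\R^D\times\{0\}$ in $\R^D\times E_r^s$ to $\R^D$. It defines stage points $y_i$ and a map $\Psi[u]$ by
\begin{equation}\label{eq:scheme}
J_i=u^{(r)}(y_i),\qquad y_i=G_i(x,J_1,\dots,J_s),\qquad \Psi[u](x)=G_0(x,J_1,\dots,J_s).
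\end{equation}
\end{definition}
We say that a statement holds \emph{for small $u$} if, for every $x_0$ and $N$, it holds for $x$ near $x_0$ and for all polynomials $u$ of degree at most $N$ with sufficiently small coefficients. For small $u$, the implicit function theorem gives unique stage points near $G_i(x,0)$, analytic in $x$ and in the coefficients. It also defines $\Psi[hu](x)$ for any smooth $u$ and small $h$.

\begin{definition}
A scheme is \emph{volume-preserving} if $\det\partial_x\Psi[u]=1$ for small $u$. It is \emph{isotropic} if, for each rigid motion $\gamma$, we have $\Psi[\gamma u]\circ\gamma=\gamma\circ\Psi[u]$ for small $u$.
\end{definition}
Only the resulting map has to be isotropic. The formulas that compute it may use coordinates. At a fixed step size, schemes include Runge--Kutta, multiderivative and exponential Rosenbrock methods, their aromatic versions with analytic dependence on finitely many aromas, and finite compositions of these.

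A \emph{consistent integrator} is a family of schemes, indexed by small $h>0$, whose input is a source-free field $f$ or a potential of $f$, and for which
\begin{equation}\label{eq:consistent}
G_0=x+hF(h,x,J_1,\dots,J_s),\qquad F(0,x,J,\dots,J)=f(x).
\end{equation}
Here $F$ is $C^1$ near $h=0$, $J_i=0$, and $J$ is the jet of the input at $x$. When the input is $f$, volume preservation and isotropy are required only for source-free $f$.

\subsection{Generating functions}
A generating function gives both a point $x$ and its image $X$ in terms of the jet of a free function at an auxiliary point $y$. For a map $x$ on $J^r$, let $\TD x$ be the matrix of total derivatives, that is, the Jacobian of $y\mapsto x(y,u^{(r)}(y))$. It is a function on $J^{r+1}$.

\begin{definition}
Let $D=3$. A \emph{generating pair} consists of smooth maps $x,X:O\to\R^3$ on an open set $O\subset J^r$ such that
\begin{equation}\label{eq:det}
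\det\TD x=\det\TD X,
\end{equation}
and such that above each point of $O$ this determinant is not identically zero. The pair is \emph{isotropic} if $O$ is invariant and $x,X$ are equivariant under rigid motions.
\end{definition}
For each $u$, the map $x\mapsto X$ is then locally defined and volume-preserving wherever the determinant is nonzero. The set $O$ need not contain the zero jet, so frames built from $u$ are allowed.

\section{Non-existence results}\label{sec:results}
Let $u_I^b$ be the coordinate on jet space corresponding to $\partial^Iu^b$. The contact forms are $\omega_I^b=du^b_I-\sum_iu^b_{Ii}\,dy_i$. We write $C_j$ for the span of those with $|I|\leq j$, and put $C_{-1}=0$.

\begin{theorem}[Isotropic schemes]\label{thm:scheme}
Let $D\geq3$. Every isotropic volume-preserving scheme satisfies $\sum_i\partial_{J_i}G_0(x,0)=0$, and
\[
\Psi[hu](x)=x+O(h^2)\qquad(h\to0)
\]
for every smooth field $u$ and every $x$.
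\end{theorem}

\begin{corollary}\label{cor}
Let $D\geq3$. No consistent integrator in the sense of Section~\ref{sec:schemes} is isotropic and volume-preserving for all small $h$. In particular, none is affine-equivariant and volume-preserving.
\end{corollary}

\begin{theorem}[Isotropic generating functions]\label{thm:pair}
Every isotropic generating pair satisfies $X=x$.
\end{theorem}

\begin{theorem}[Structure of generating functions]\label{thm:structure}
Let $(x,X)$ be a generating pair with $\spn(dX)\not\subset\spn(dx)$ at some point. After restricting to a nonempty open subset, and lowering $r$ if $x$ and $X$ do not depend on the highest derivatives there, we have $r\geq1$ and the following hold.
\begin{enumerate}
\item[(i)] There are nonzero forms $\alpha=\nu\cdot dx$ and $\beta=\nu'\cdot dX$, unique up to a common factor, with $\beta-\alpha\in C_{r-1}$.
\item[(ii)] One of the forms $\alpha\wedge d\alpha\wedge d\alpha$ and $\beta\wedge d\beta\wedge d\beta$ vanishes identically.
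\end{enumerate}
\end{theorem}
The pair $(x,[\nu])$ is a point together with a plane through it. Such pairs form the five-dimensional contact manifold $PT^*\R^3$. Part (ii) says that $(x,[\nu])$ or $(X,[\nu'])$ has rank at most four as a function of the jet. The planes thus obey a constraint that does not depend on $u$. No such constraint is isotropic.

\subsection{Proofs}
Until Lemma~\ref{lem:stages} we take $D=3$ and assume the hypothesis of Theorem~\ref{thm:structure}. We shrink open sets whenever a rank has to be constant. A congruence modulo some forms means a congruence modulo the algebraic ideal they generate. The \emph{support} of a 2-form is the smallest space of covectors from which it can be built, and its \emph{rank} is the dimension of that space. Further notation is in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\begin{tabular}{p{55pt}|p{370pt}}
\toprule
$H$ & The span of $dy_1,dy_2,dy_3$.\\
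\midrule
$S_j$ & Polynomials in $w=(k,a)\in\R^3\times\R^m$, homogeneous of degree $j$ in $k$ and linear in $a$. We identify $k^Ia_b$ with $\omega_I^b$ or $du_I^b$, and tensors with polynomials in several copies $w,w',\dots$ of $w$.\\
\midrule
symbol & The class in $C_j/C_{j-1}=S_j$ of a form in $C_j$.\\
\midrule
$\delta n$ & The 2-form $\sum_i dy_i\wedge k_in$, for $n\in S_j$.\\
\midrule
$\Xi$ & The closed 3-form $dX_1\wedge dX_2\wedge dX_3-dx_1\wedge dx_2\wedge dx_3$.\\
\bottomrule
\end{tabular}
\caption{Notation for the proofs.}\label{tab}
\end{table}

If $\sigma\in C_j$ has symbol $n$, then $d\sigma\equiv\delta n$ modulo $C_j$. For $n\neq0$, the form $\delta n$ has rank six and support $H\oplus\spn(k_1n,k_2n,k_3n)$.

On an open subset of $J^{r+1}$ where $\det\TD x\neq0$, write
\[
(\alpha_i)=(\TD x)^{-1}dx=dy+\hat P,\qquad(\beta_i)=(\TD X)^{-1}dX=dy+\hat Q,\qquad\theta=\hat Q-\hat P .
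\]
The components of $\hat P$ and $\hat Q$ lie in $C_r$. Let $P,Q\in S_r^3$ be their symbols. The hypothesis says that $\theta\neq0$ somewhere. We first determine $P$ and $Q$.

\begin{lemma}\label{lem:symbol}
After shrinking the domain and lowering $r$, we have $r\geq1$, and at each point
\begin{equation}\label{eq:PQ}
P=g\,M^\top k,\qquad Q=g\,Mk
\end{equation}
with $0\neq g\in S_{r-1}$ and a non-symmetric matrix $M$. Part (i) of Theorem~\ref{thm:structure} holds. Moreover, $g$ can be normalized as a smooth function on $J^r$ such that
\begin{equation}\label{eq:top}
\Xi\equiv\delta g\wedge\alpha\pmod{C_{r-1}}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $(P,Q)\neq0$ everywhere, and that $\theta$ lies in $C_\ell^3$ and has a nowhere vanishing symbol $n\in S_\ell^3$, where $\ell\leq r$. Regard $\theta_i$ as a linear differential operator acting on variations of $u$. Linearizing (\ref{eq:det}) and using the Piola identity gives $\sum_i\TD_i(\det(\TD x)\,\theta_i)=0$. Hence $k\cdot n=0$. So $\ell\geq1$, and the components of $n$ are not all constant multiples of one polynomial.

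Suppose that $\ell<r$. Then $P=Q\neq0$. Since $\theta_i\in\spn(dx,dX)=\spn(dx,\theta)$, we have $d\theta_i\equiv0$ modulo $dx$ and $C_\ell$. Modulo $dx$ we may replace $dy$ by $-\hat P$, so $\sum_j\hat P_j\wedge k_jn_i\equiv0$ modulo $C_\ell$. Cartan's lemma gives $r=\ell+1$, and the congruence becomes
\[
(k'\cdot P(w))\,n_i(w')=(k\cdot P(w'))\,n_i(w).
\]
Thus all nonzero $n_i$ are proportional, a contradiction. Therefore $\ell=r$ and $P\neq Q$.

Take three points $w^j=(k^j,a^j)$ and add $\sum_js_j(k^j)^Ia^j_b$ to the coordinates $u_I^b$ with $|I|=r+1$. Then (\ref{eq:det}) becomes
\[
\det\Big(\mathrm{Id}+\sum_js_jP(w^j)(k^j)^\top\Big)=\det\Big(\mathrm{Id}+\sum_js_jQ(w^j)(k^j)^\top\Big).
\]
So the matrices $\lambda_{ij}=k^i\cdot P(w^j)$ and $\mu_{ij}=k^i\cdot Q(w^j)$ have the same principal minors:
\[
\lambda_{ii}=\mu_{ii},\qquad\lambda_{ij}\lambda_{ji}=\mu_{ij}\mu_{ji},\qquad
\lambda_{12}\lambda_{23}\lambda_{31}+\lambda_{21}\lambda_{32}\lambda_{13}=\mu_{12}\mu_{23}\mu_{31}+\mu_{21}\mu_{32}\mu_{13}.
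\]
In particular, neither $P$ nor $Q$ is zero. The two terms on each side of the last identity have the same sum and the same product. As polynomial rings are integral domains, there are two cases. In both we fix a generic $w^3$.

If $\mu_{12}\mu_{23}\mu_{31}=\lambda_{21}\lambda_{32}\lambda_{13}$, put $g(w)=(k^3\cdot P(w))/(k\cdot Q(w^3))$. Then
\[
k^1\cdot Q(w^2)/g(w^2)=k^2\cdot P(w^1)/g(w^1).
\]
Both sides must be one bilinear form $k^1\cdot Mk^2$, which gives (\ref{eq:PQ}). The polynomial vector $Q-P=g\,(M-M^\top)k$ is nonzero, so $M-M^\top$ has rank two. Hence $g$ is a polynomial.

If $\mu_{12}\mu_{23}\mu_{31}=\lambda_{12}\lambda_{23}\lambda_{31}$, put $e=P(w^3)$ and $e'=Q(w^3)$. Then
\[
(k^1\cdot Q(w^2))(k^1\cdot e)(k^2\cdot e')=(k^1\cdot P(w^2))(k^1\cdot e')(k^2\cdot e).
\]
Since $P\neq Q$, the vectors $e,e'$ are independent. Factoring in $k^1$ shows that $P$ is parallel to $e$ and $Q$ to $e'$. Now $k\cdot P=k\cdot Q$ gives (\ref{eq:PQ}) with $M=e'e^\top$.

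The contact forms $\nu'\cdot dX-\nu\cdot dx$ are the combinations $c\cdot\theta$. Such a form lies in $C_{r-1}$ exactly when $(M-M^\top)c=0$. This proves (i).

At a given point, make a linear change of $y$ and rescale $g$ so that $(M-M^\top)k=(k_2,-k_1,0)$. We call these coordinates \emph{adapted}. Then $\alpha$ is a multiple of $\alpha_3$. Put $\eta_i=(\alpha_i+\beta_i)/2$. Modulo $C_{r-1}$ we have $\alpha_3\equiv\beta_3$ and
\[
\sum_i\eta_i\wedge k_ig\equiv\delta g,\qquad
\beta_1\wedge\beta_2-\alpha_1\wedge\alpha_2\equiv-\eta_1\wedge k_1g-\eta_2\wedge k_2g .
\]
Hence $\Xi\equiv-\det(\TD x)\,\delta g\wedge\alpha_3$, and rescaling $g$ gives (\ref{eq:top}). The linear map $g\mapsto\delta g\wedge\alpha$ is injective, so $g$ is a smooth function on $J^r$.
\end{proof}

The next step needs some notation for the projection $J^r\to J^{r-1}$. Write a point of $J^r$ as $(z,q)$, where $z\in J^{r-1}$ and $q$ lists the derivatives of order $r$. Vectors tangent to the fibers are \emph{vertical}, and forms built from $dz$ are \emph{semi-basic}. Put
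\[
U=T_z^*J^{r-1}/C_{r-2}=H\oplus S_{r-1}.
\]
Let $\I$ be the differential ideal generated by $C_{r-2}$. Its algebraic generators $C_{r-2}$ and $\delta S_{r-2}$ come from $J^{r-1}$. So $\I$ is stable under contraction and Lie differentiation along vertical fields.

Each $q'$ defines a 3-plane $\Lambda(q')\subset T_zJ^{r-1}$, tangent to the graph of $u^{(r-1)}$ when $u$ has jet $(z,q')$. Let $T(q')$ be its preimage in $T_{(z,q)}J^r$, with coordinates $dy,dq$. The ideal $\I$ vanishes on every $T(q')$. The covectors that vanish on $T(q)$ are those of $C_{r-1}$. If such a covector has symbol $n$, its restriction to $T(q+v)$ is
\begin{equation}\label{eq:restrict}
\pair{kn}{v}:=\sum_i\pair{k_in}{v}\,dy_i .
\end{equation}
For $n\neq0$ this takes every value in $H$ as $v$ varies.

Let $L$ be a level set of $(x,X)$ in a fiber. By (\ref{eq:PQ}), its conormal space is spanned by the components of $gMk$ and $gM^\top k$. In adapted coordinates the third row and the third column of $M$ are equal. According to whether they vanish, we are in one of two cases.
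\begin{enumerate}
\item[(a)] The form $\alpha$ is semi-basic, and the conormal space of $L$ is $\spn(k_1g,k_2g)$.
\item[(b)] The form $\alpha$ is not semi-basic, and the conormal space of $L$ is $\spn(k_1g,k_2g,k_3g)$.
\end{enumerate}
Choose coordinates $(z,t,p)$ on $J^r$, where $t$ consists of two components of $(x,X)$ in case (a) and of three in case (b), so that $x$ and $X$ depend only on $(z,t)$. Let $\vartheta\in C_{r-1}$ have symbol $g$.

We use the following known result, stated for three independent variables \cite[Chapters 2 and 8]{krupka}.
\begin{proposition}[Krupka]\label{prop}
Call a form on $J^r$ of degree at most three a contact form if it vanishes on the graph of $u^{(r)}$ for every $u$. Locally, the contact forms are exactly the forms of these degrees in the ideal generated by $\omega_I^b$ and $d\omega_I^b$ with $|I|\leq r-1$. Every closed contact 3-form on $J^r$ is locally the differential of a contact 2-form on $J^r$.
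\end{proposition}

\begin{lemma}\label{lem:primitive}
There is $\varepsilon\in C_{r-1}$ such that, with $\ta=\alpha+\varepsilon$ and $R=\vartheta\wedge\ta$, we have $\Xi\equiv dR$ modulo $\I$. Modulo $C_{r-2}$, the form $R$ does not depend on $p$.
\end{lemma}
\begin{proof}
By (\ref{eq:det}), $\Xi$ is a contact form. So $\Xi=d\Theta$ for a contact 2-form $\Theta$. Subtracting the differential of a form in $C_{r-1}$, we may assume that $\Theta\equiv0$ modulo $C_{r-1}$. Suppressing the index $b$, write
\[
\Theta-\vartheta\wedge\alpha\equiv\sum_{|I|=r-1}\omega_I\wedge B_I\pmod{C_{r-2}}.
\]
By (\ref{eq:top}), $\sum\delta\omega_I\wedge B_I\equiv0$ modulo $C_{r-1}$. The $S_r$-components of the $B_I$ define a tensor $B\in S_{r-1}\otimes S_r$ with $k_iB(w,w')=k_i'B(w',w)$ for all $i$, so $B=0$. The $H$-components contribute a form $\sum_j b_j\wedge dy_j$ with $k_ib_j=k_jb_i$. So $b=kn$ for some $n\in S_{r-2}$, and this contribution is $-\delta n\in\I$. Hence
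\[
\Theta\equiv\vartheta\wedge\alpha+\tau\pmod\I,
\]
where $\tau$ is a sum of products of two forms of $C_{r-1}$. We view $\tau$ as a skew-symmetric polynomial $\tau(w,w')$.

For $W=\partial/\partial p_i$ we have $\iota_W\Xi=0$ and $\iota_W\Theta\in C_{r-2}$, so $\mathcal L_W\Theta\in\I$. Thus
\[
\Theta\equiv\Theta^0+\sum_j dt_j\wedge\vartheta_j\pmod\I,
\]
where $\Theta^0\in\bigwedge^2U/\delta S_{r-2}$ and $\vartheta_j\in U$ are constant along $L$. The form $\Theta^0$ vanishes on $\Lambda(q')$ for every $q'\in L$, because at $q'$ each of its terms has a factor in $C_{r-1}$. Fix $q\in L$ and adapted coordinates at $q$. We show that $\tau$ is divisible by $\vartheta$.

In case (a), $\Theta^0=c\,\vartheta\wedge dy_3+\tilde\tau$, where $\tilde\tau-\tau\in\vartheta\wedge C_{r-1}$. By (\ref{eq:restrict}), the coefficient of $dy_1\wedge dy_2$ in the restriction of $\Theta^0$ to $\Lambda(q+v)$ is a quadratic form in $v$. Up to a constant factor, its symmetric tensor is $(k_1k_2'-k_2k_1')\tilde\tau(w,w')$. It vanishes on $L-q$, and hence on $T_qL$. So there are $n_1,n_2\in S_r$ with
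\[
(k_1k_2'-k_2k_1')\,\tilde\tau(w,w')=\sum_{i=1}^2\big(k_i\,g(w)\,n_i(w')+k_i'\,g(w')\,n_i(w)\big).
\]
Setting $w'=w$ gives $k_1n_1+k_2n_2=0$, so $(n_1,n_2)=(k_2,-k_1)n$ for a polynomial $n$. Substituting back gives $\tilde\tau=g(w)n(w')-n(w)g(w')$, as required.

In case (b), the $\vartheta_j$ are multiples of $\vartheta$ and are not all zero. So the line of $\vartheta$ is constant along $L$. Both $\vartheta$ and $\tau$, taken at $q$, therefore vanish on $\Lambda(q')$ for all $q'\in L$. As in case (a), each polynomial $(k_ik_j'-k_jk_i')\tau$ then lies in the ideal $(g(w),g(w'))$. This ideal is a complete intersection. By Macaulay's unmixedness theorem, its associated primes over $\mathbb C$ correspond to products of two irreducible components of $\{g=0\}$. Each such component projects onto a set of dimension at least two in $k$-space. So $k\times k'$ does not vanish identically on any of these products, and $\tau\in(g(w),g(w'))$. Comparing degrees and using skew-symmetry gives $\tau=g(w)n(w')-n(w)g(w')$ again.

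We have shown that $\Theta\equiv\vartheta\wedge(\alpha+\varepsilon)$ modulo $\I$. Two forms of rank two cannot differ by a nonzero $\delta n$, which has rank six. Hence $R$ is constant along $L$ modulo $C_{r-2}$.
\end{proof}

\begin{lemma}\label{lem:same}
We have $\beta\equiv\alpha$ modulo $C_{r-2}$, and $\Xi\equiv d(\vartheta\wedge\alpha)$ modulo $\I$.
\end{lemma}
\begin{proof}
All covectors in this proof are taken modulo $C_{r-2}$. Put $\mathcal P=\spn(\vartheta,\ta)$, $W_x=\spn(dx)\cap U$ and $W_X=\spn(dX)\cap U$. It suffices to prove that $\alpha=\beta\in\mathcal P$. By (\ref{eq:PQ}), restriction to $\Lambda(q)$ maps $W_x$ isomorphically onto $\ker M\subset H$, and $W_X$ onto $\ker M^\top$.

\emph{Suppose that $M$ has rank at least two.} The spaces $\mathcal P$ and $\spn(dx)$ are constant along $L$. So the derivative $\dot\varepsilon$ of $\varepsilon=\ta-\alpha$ in a direction $v\in T_qL$ lies in
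\[
(\mathcal P+\spn(dx))\cap U=\spn(\vartheta,\varepsilon)+W_x .
\]
At each $q'\in L$, the form $\varepsilon$ vanishes on $\Lambda(q')$. Differentiating, and writing $\varepsilon$ also for its symbol, we get $\pair{k\varepsilon}{v}=-\dot\varepsilon|_{\Lambda(q)}\in\ker M$. So the components of $\varepsilon Mk$ are conormal to $L$, and hence divisible by $g$. Two components of $Mk$ are coprime, so $g$ divides $\varepsilon$. Thus $\varepsilon$ is a multiple of $\vartheta$, and $\alpha\in\mathcal P$. The same argument for $\ta-\beta$ gives $\beta=\alpha+c\vartheta$. It remains to see that $c=0$.

In case (a), contract $\Xi\equiv dR$ with $\partial/\partial t_1$ and $\partial/\partial t_2$. The right side gives zero, since $R$ is semi-basic. The left side gives a combination of $\alpha$ and $\beta$ with nonzero coefficients, since $x$ and $X$ each have rank two on the fiber. Hence $c=0$.

In case (b), absorb scalar factors so that $\Xi=\beta_1\wedge\beta_2\wedge\beta-\alpha_1\wedge\alpha_2\wedge\alpha$. Multiplying $\Xi\equiv d(\vartheta\wedge\alpha)$ by $\alpha$ gives
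\[
\vartheta\wedge\alpha\wedge(c\,\beta_1\wedge\beta_2+d\alpha)\in\I.
\]
As $d\alpha\equiv0$ modulo $dx$, it follows that $c\,\vartheta\wedge\alpha\wedge\alpha_1\wedge\alpha_2\wedge\beta_1\wedge\beta_2\in\I$. On $T(q)$ the last five factors are independent. Their span has rank three on vertical vectors, so it meets $H$ in a plane. Choose $v$ with $\pair{kg}{v}$ outside this plane. Then the product of the six factors is nonzero on $T(q+sv)$ for small $s\neq0$. Hence $c=0$.

\emph{Suppose that $M$ has rank one.} We are in case (a), and we can choose $t$ so that $x=x(z,t_1)$ and $X=X(z,t_2)$. The contractions $\Omega_1,\Omega_2$ of $\Xi$ with $\partial/\partial t_1,\partial/\partial t_2$ span $\bigwedge^2W_x$ and $\bigwedge^2W_X$. Let a prime denote $\partial/\partial t_1$. Lemma~\ref{lem:primitive} gives $\Omega_1=R'+\delta n$ for some $n\in S_{r-2}$, that is,
\begin{equation}\label{eq:six}
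\delta n=\Omega_1+\ta\wedge\vartheta'+\ta'\wedge\vartheta .
\end{equation}
We claim that $n=0$. Otherwise $n\neq0$ on an interval of values of $t_1$. The form $\delta n$ induces a symplectic pairing on its support. The subspaces $H$ and $\spn(k_in)$ are isotropic for it, and $\{\xi,(v\cdot k)n\}=\xi\cdot v$ for $\xi\in H$ and $v\in\R^3$. The six factors in (\ref{eq:six}) form a symplectic basis, so
\begin{equation}\label{eq:pairings}
\{\ta,\vartheta\}=0,\qquad\{\ta,\vartheta'\}=\{\ta',\vartheta\}=1 .
\end{equation}
The $S_{r-1}$-components of $\vartheta$ and $\ta$ have the form $g=(v\cdot k)n$ and $(\tilde v\cdot k)n$. Their derivatives are also divisible by $n$. On a subinterval, one of the following holds.

If $v$ and $\tilde v$ are independent, then $n$ divides $n'$. So the pairing changes with $t_1$ only by a scalar factor. Differentiating the first identity in (\ref{eq:pairings}) then contradicts the other two.

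If they are dependent, subtract a multiple of $\vartheta$ from $\ta$ to get $\ta=\xi\in H$. This does not change $R$, so (\ref{eq:pairings}) still holds. Write $g'=(\hat v\cdot k)n$. Then $\xi\cdot v=0$ and $\xi\cdot\hat v=\xi'\cdot v=1$, so $\xi\cdot v'=-1$. On a smaller interval, $g=(v\cdot k)^jg_0$ with a fixed $j\geq1$ and with $g_0$ not divisible by $v\cdot k$. Restricting $\hat v\cdot k=(v\cdot k)g'/g$ to the plane $v\cdot k=0$ shows that $\hat v-jv'$ is parallel to $v$. Hence $1=\xi\cdot\hat v=-j$, a contradiction.

Therefore $\partial R/\partial t_1=\Omega_1$, and likewise $\partial R/\partial t_2=\Omega_2$. Note that $\Omega_1$ does not depend on $t_2$. Differentiating $R\wedge R=0$ gives $R\wedge\Omega_1=0$, and then $\Omega_1\wedge\Omega_2=0$. So $\mathcal P\cap W_x$ and $W_x\cap W_X$ are nonzero. On $\Lambda(q)$, the elements of either intersection restrict to multiples of $dy_3$. So do $\alpha\in W_x$ and $\beta\in W_X$, and these two have the same restriction. Restriction is injective on $W_x$ and on $W_X$, so $\alpha=\beta\in\mathcal P$.
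\end{proof}

These identities provide a vertical direction along which $\alpha$ changes, up to scale, only by contact forms of low order.

\begin{lemma}\label{lem:field}
Locally there is a vertical vector field $Z$ with $(Zx,ZX)\neq0$, $\alpha(Z)=\beta(Z)=0$, and
\[
\mathcal L_Z\alpha\in\spn(\alpha)+C_{r-2},\qquad\mathcal L_Z\beta\in\spn(\beta)+C_{r-2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:same}, $\alpha\wedge\Xi\in\I$, and therefore $\vartheta\wedge\alpha\wedge d\alpha\in\I$. Let $Z$ be vertical with $\alpha(Z)=0$, and put $\lambda=\iota_Zd\alpha$. Then $\vartheta\wedge\alpha\wedge\lambda\in\I$. Restrict this form to $T(q+sv)$ and expand in $s$.

The first-order term shows that $\xi\wedge\alpha\wedge\lambda=0$ on $T(q)$ for all $\xi\in H$. Since $\dim H=3$, we get $\alpha\wedge\lambda=0$ on $T(q)$. So $\lambda=c\alpha+\sigma$ with $\sigma\in C_{r-1}$. Let $n$ be the symbol of $\sigma$. In adapted coordinates, the second-order term gives
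\[
\pair{k_1g}{v}\pair{k_2n}{v}=\pair{k_2g}{v}\pair{k_1n}{v}\qquad\text{for all }v.
\]
The linear forms $k_1g$ and $k_2g$ are independent, so $n$ is a multiple of $g$.

Thus $\iota_Zd\alpha\equiv\kappa(Z)\vartheta$ modulo $\alpha$ and $C_{r-2}$, for a linear functional $\kappa$. In both cases (a) and (b), the vertical vectors in $\ker\alpha$ have a two-dimensional image under $(dx,dX)$. So we can choose $Z$ with $\kappa(Z)=0$ and nonzero image. The statements about $\beta$ follow from $\beta-\alpha\in C_{r-2}$.
\end{proof}

The next lemma controls the dependence on all the lower derivatives at once.

\begin{lemma}\label{lem:descent}
Let $Z$ be as in Lemma~\ref{lem:field}. Then $\alpha\wedge d\alpha\wedge d\alpha=0$ wherever $Zx\neq0$, and $\beta\wedge d\beta\wedge d\beta=0$ wherever $ZX\neq0$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $\alpha$. Suppose that $Zx\neq0$ and $\alpha\wedge d\alpha\wedge d\alpha\neq0$ on an open set. Rescale $\alpha$ so that $\zeta:=\mathcal L_Z\alpha=\iota_Zd\alpha$ lies in $C_{r-2}$. Up to a factor, $\alpha$ is the pull-back of a contact form of $PT^*\R^3$ by the submersion $(x,[\nu])$, and the image of $Z$ is nonzero. Hence $\zeta$ is independent of $\alpha$, and $d\alpha$ has rank two modulo $\alpha$ and $\zeta$.

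Let $\ell\leq r-2$ be the least integer with $\zeta\in C_\ell$ on the whole set. Fix a point where the symbol of $\zeta$ in $S_\ell$ is nonzero. The flow $\varphi_s$ of $Z$ preserves $C_\ell$. So $\varphi_s^*\zeta\in C_\ell$ and $\varphi_s^*\alpha\equiv\alpha$ modulo $C_\ell$. At the fixed point, let $n(s)$ be the symbol of $\varphi_s^*\zeta$, and let $K(s)$ be the class of $\varphi_s^*d\alpha$ modulo $\alpha$ and $C_\ell$. For small $s$,
\begin{equation}\label{eq:curve}
K\wedge K=0,\qquad K'=\delta n,\qquad n\neq0 .
\end{equation}
We show that no such curve exists, passing to subintervals as needed.

Modulo $\alpha$, the form $\delta n$ has rank at least four. The line of $n(s)$ is therefore not constant on any interval. Indeed, otherwise $K=K_0+c(s)\delta n_0$ with $c'\neq0$, and $K\wedge K$ would be a nonzero quadratic polynomial in $c$.

We may assume that $K=e_1\wedge e_2\neq0$. Then $K'=e_1'\wedge e_2+e_1\wedge e_2'$ has rank exactly four, and its support contains that of $K$. Since the rank of $\delta n$ drops modulo $\alpha$, the form $\alpha$ lies in $H\oplus\spn(k_in(s))$ for every $s$. If its second component were nonzero, all the $n(s)$ would divide one nonzero polynomial, and their line would be constant. So $\alpha\in H$ modulo $C_\ell$, and we may take $\alpha=dy_3$. Then
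\[
K=c\,dy_1\wedge dy_2+dy_1\wedge n_1+dy_2\wedge n_2+B,
\]
where $n_1,n_2\in\spn(k_1n,k_2n)$ and $B$ is a multiple of $k_1n\wedge k_2n$. By (\ref{eq:curve}), $n_i'=k_in$ and $B'=0$. If $B\neq0$, then $\spn(k_1n,k_2n)$ is constant, and so is the line of $n$. Hence $B=0$, and $K\wedge K=0$ gives $n_1\wedge n_2=0$.

On a subinterval, $n_1\neq0$ and $n_2=\chi(s)n_1$ for a scalar function $\chi$. This function is not constant, because $k_1n$ and $k_2n$ are independent. But the nonzero polynomial
\[
k_2n_1-k_1n_2=(k_2-\chi(s)k_1)\,n_1
\]
has zero derivative in $s$. It would be divisible by infinitely many non-proportional linear forms, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Part (i) is contained in Lemma~\ref{lem:symbol}. For (ii), shrink the domain so that one of $Zx$ and $ZX$ in Lemma~\ref{lem:field} is nowhere zero, and apply Lemma~\ref{lem:descent}.
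\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Suppose that Theorem~\ref{thm:structure} applies. Rigid motions preserve every $C_j$. By the uniqueness in (i), the maps $(x,[\nu])$ and $(X,[\nu'])$ are therefore locally equivariant. Rigid motions act transitively on $PT^*\R^3$, so both maps are submersions. This contradicts (ii).

Hence $\spn(dX)\subset\spn(dx)$ everywhere. At a given jet, the infinitesimal rotations about the point $x$ are annihilated by $dx$, and so also by $dX$. Thus $X$ is fixed by all rotations about $x$, which means that $X=x$.
\end{proof}

It remains to reduce a scheme to generating pairs. From now on $D\geq3$ is arbitrary. Call a scheme \emph{reduced} if no two of its stage points coincide for all small $u$. If $y_i=y_j$ for small $u$, we may substitute $J_i$ for $J_j$ and delete stage $j$. This changes neither $\Psi$ nor $\sum_i\partial_{J_i}G_0(x,0)$. The stages of a reduced scheme can be treated as if they sampled unrelated fields.

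\begin{lemma}\label{lem:stages}
Consider a reduced scheme and let $n\geq r$. Let $\Phi(x,J_1,\dots,J_s)$ be analytic near $\R^D\times\{0\}$ in $\R^D\times E_n^s$. If $\Phi(x,u^{(n)}(y_1),\dots,u^{(n)}(y_s))=0$ for small $u$, then $\Phi=0$ near $\R^D\times\{0\}$.
\end{lemma}
\begin{proof}
Fix $x_0$. Take $N$ so large that polynomials of degree at most $N$ interpolate arbitrary $n$-jets at any $s$ distinct points, and that no difference $y_i-y_j$ vanishes identically on them. By analyticity, there is $(x_*,u_*)$ arbitrarily near $(x_0,0)$ with distinct stage points. Let $J_*$ be the jets of $u_*$ at these points. For $(x,J)$ near $(x_*,J_*)$, put $y_i=G_i(x,J)$, and choose a polynomial $u$ near $u_*$ with $u^{(n)}(y_i)=J_i$. By local uniqueness, the $y_i$ are the stage points of $u$. So $\Phi$ vanishes on an open set, and the lemma follows by analyticity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
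We may assume that the scheme is reduced. Its $i$th \emph{part} is the one-stage scheme $(G_0,G_i)$ obtained by setting $J_j=0$ for $j\neq i$. Implicit differentiation of (\ref{eq:scheme}) expresses $\det\partial_x\Psi[u]-1$ as an analytic function of $x$ and of the $(r+1)$-jets at the stages. By Lemma~\ref{lem:stages} this function is zero. Setting all jets but one to zero shows that every part is volume-preserving.

Let $\mathcal S$ be the finite set of germs, along $\R^D\times\{0\}$, of those parts whose output depends on the jet. We claim that its members are equivariant. For a rigid motion $\gamma$, the reduced scheme
\[
G_i^\gamma(x,J)=\gamma^{-1}G_i(\gamma x,\gamma J)
\]
computes the same map $\Psi$. Combine the stages of $G$ and $G^\gamma$ into one scheme and delete duplicates. Each stage of one is matched with at most one stage of the other. By Lemma~\ref{lem:stages}, once matched jets are identified, we have $G_0=G_0^\gamma$, and $G_i=G_j^\gamma$ for each matched pair. In particular, the outputs do not depend on unmatched jets. So $G$ and $G^\gamma$ have the same set $\mathcal S$, and the rigid motions act on $\mathcal S$. Their group is generated by one-parameter subgroups, which are divisible and hence act trivially on a finite set. This proves the claim.

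A member of $\mathcal S$ therefore has the form
\[
y=x+a(J),\qquad X=x+b(J),\qquad J=u^{(r)}(y),
\]
where $a$ and $b$ are analytic and $SO(D)$-equivariant on an invariant ball in $E_r$. Restrict to fields that depend only on the first three coordinates. The Jacobians of $x=y-a(J)$ and $X=y-a(J)+b(J)$ with respect to $y$ are block triangular, with identity blocks in the other coordinates. So the first three components of $x$ and $X$ satisfy (\ref{eq:det}) for small $(r+1)$-jets. That identity is polynomial in the derivatives of order $r+1$, so it holds for all their values. These components thus form an isotropic generating pair. By Theorem~\ref{thm:pair}, the first three components of $b(J)$ vanish on the jets of such fields.

Now let $u$ depend only on $k\cdot y$, and let $e\in\R^D$. A rotation moves both $k$ and $e$ into the span of the first three axes, so $e\cdot b(J)=0$ for the small jets of $u$. The jets of fields of this kind span $E_r$. Hence $b$ has zero derivative at the origin.

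We have proved that $\partial_{J_i}G_0(x,0)=0$ for each $i$. Finally, $\Psi[0]$ commutes with all rigid motions, so it is the identity. Taylor's formula completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If the input is $f$, substitute $f_i=\sum_j\partial_jA_{ij}$. This gives isotropic volume-preserving schemes with the unconstrained input $A$, so we may assume that the input is a potential. By Theorem~\ref{thm:scheme}, $\sum_i\partial_{J_i}F(h,x,0)=0$ for each small $h>0$. Letting $h\to0$ contradicts (\ref{eq:consistent}), because $f(x)$ is a nonzero linear function of the jet of $A$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{The role of the hypotheses}
The midpoint rule is the one-stage scheme $y=x+\frac h2f(y)$, $X=x+hf(y)$. It is affine-equivariant, and it preserves area when $D=2$. So the restriction $D\geq3$ is necessary.

Given a potential, split $f$ into the planar Hamiltonian fields $(\partial_jA_{ij})e_i-(\partial_iA_{ij})e_j$ with $i<j$. Apply the midpoint rule to each in turn, in the manner of \cite{fengshang}. The result is a consistent volume-preserving integrator with $D(D-1)/2$ stages that commutes with translations. So rotations cannot be dropped from Corollary~\ref{cor}.

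The exact flow is affine-equivariant and volume-preserving. So the restriction to finitely many evaluations cannot be dropped either.

\subsection{Two generating pairs}
Let $u$ be a scalar function. The planar generating function is
\[
x=y-\tfrac12(\partial_2u,-\partial_1u,0),\qquad X=y+\tfrac12(\partial_2u,-\partial_1u,0).
\]
Here $\alpha=\beta=dy_3$, and the planes in Theorem~\ref{thm:structure} are tangent to a fixed foliation.

They need not be tangent to any foliation. The fields $V_1=\partial_1$ and $V_2=\partial_2+y_1\partial_3$ satisfy $[V_1,[V_1,V_2]]=0$. So $a=(V_1V_2-2V_2V_1)u$ and $b=V_1^2u$ satisfy $V_1a+V_2b=0$. Put
\[
x=(y_1-a,\;y_2,\;y_3),\qquad X=(y_1,\;y_2+b,\;y_3+y_1b).
\]
Then $\det\TD x=1-V_1a=1+V_2b=\det\TD X$, and $\alpha=\beta=dy_3-y_1dy_2$. Since $\alpha\wedge d\alpha\neq0$, Theorem~\ref{thm:structure}(ii) cannot be strengthened to integrability.

\section{Conclusions and future works}\label{sec:conclusions}
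In dimension three or higher, an analytic formula in finitely many evaluations cannot be consistent, isotropic and volume-preserving at once. The use of preferred directions, which VPNets share with the classical volume-preserving integrators, thus reflects a real obstruction. An exactly volume-preserving model that applies such a formula to a freely trainable field must break the symmetry under rigid motions, unless it has no first-order response to small fields.

Several questions remain. Theorem~\ref{thm:pair} needs only smoothness on an invariant open set of jets, but our reduction of several stages to one uses analyticity near the zero field. We do not know whether Theorem~\ref{thm:scheme} holds for multistage formulas that are merely smooth, or that are singular at the zero field. Methods containing exact integrals of the field are not covered. It would also be interesting to determine which smaller symmetry groups are compatible with volume preservation when only $f$, and no potential, is available.

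\end{document}
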